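# Recursive Meta-Distillation Without Realizability: The Exact Contraction Law and Its Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anchored recursive distillation, each student is fitted to a mixture that gives weight $\alpha$ to a base teacher and weight $1-\alpha$ to the preceding student. Flouro and Chadwick showed that the KL divergence from the teacher contracts by the factor $1-\alpha$ when every fit is exact. We remove the exactness assumption and determine the worst-case effect of one generation, for every anchor weight, current divergence and training error $\varepsilon$. The resulting scalar map has a unique fixed point, which is the exact worst-case limiting error. As $\varepsilon\to0$, this floor is asymptotic to $\varepsilon/(\alpha+(1-\alpha)\log(1-\alpha))$. It is therefore of order $\varepsilon/\alpha^2$, and the previously stated floor $\varepsilon/\alpha$ is incorrect. For vanishing anchors with $\sum_g\alpha_g=\infty$ and $\varepsilon_g/\alpha_g^2\to c$, the floor is exactly $\log(1+2c)$. For conditionally unbiased training errors, we determine the exact time-averaged floor, which behaves like $(\varepsilon/\alpha)\log(1/\alpha)$. No upper bound depends on the vocabulary size, the smallest token probability or the architecture.

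**Index Terms:** Knowledge Distillation, Recursive Learning, Relative Entropy Inequalities, Error Propagation, Fixed-Point Analysis

### Why an Exact Law Is Needed

A student of limited capacity does not reproduce its target, so a useful convergence theorem must tolerate training error. In a metric, one adds the error at each step and sums a geometric series. KL divergence has no triangle inequality, and here that calculation gives a false answer. Choosing an anchor weight requires knowing how much damage a given training loss can do.

## I. Introduction

Knowledge distillation [1] fits a student to a teacher's predictive distribution, and it can be repeated over several generations [2]. Flouro and Chadwick [3] studied an anchored form of this recursion. Let $D_g$ be the KL divergence from the teacher to student $g$. Their main theorem gives $D_{g+1}\le(1-\alpha)D_g$ under exact realizability. In that case, a sharper nonlinear bound follows from an inequality in Nishiyama and Sason [4].

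For training error $\varepsilon$, a remark in [3] asserts that $D_{g+1}\le(1-\alpha)D_g+\varepsilon$, with limiting error $\varepsilon/\alpha$. This already fails on the three-token example of that paper (Appendix A). We find the correct inequality and prove that it cannot be improved.

### A. Contributions

1. **Exact Contraction Law:** We compute the worst case of $D_{g+1}$ in terms of $\alpha$, $D_g$ and $\varepsilon$ (Theorem IV.3). Its iterates remain exact for as long as they decrease (Corollary IV.5).
2. **Exact Error Floor:** We determine the worst-case limiting error and the rate of descent to it (Theorem V.2).
3. **Vanishing Anchors:** We identify $\varepsilon_g\asymp\alpha_g^2$ as the critical scale and compute the floor at that scale (Theorem V.3).
4. **Bias Versus Variance:** We show that unbiased training replaces one factor $1/\alpha$ in the floor by $\log(1/\alpha)$, and that this logarithm is unavoidable (Theorems VI.2 and VI.3).

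Table I compares these results with earlier guarantees.

### B. Organization

Sections II and III fix the setting and the admissible operators. Section IV proves the contraction law, and Section V studies its fixed point. Section VI treats unbiased errors. Section VII discusses earlier work, Section VIII gives design criteria, and Section IX lists open problems.

## II. Setup and Notation

### A. Recursive Distillation Setting

Fix a finite vocabulary and a distribution of inputs $x$. A *model* is a conditional distribution $s(i|x)$ on the vocabulary. The teacher is $p$, the students are $s_0,s_1,\dots$, and $s_{g+1}$ is trained on a meta-teacher $q_g$. Using natural logarithms, write

$$\mathrm{KL}(s\|s')=\mathbb E_x\sum_i s(i|x)\log\frac{s(i|x)}{s'(i|x)},\qquad D(s)=\mathrm{KL}(p\|s),\qquad D_g=D(s_g).$$

The binary divergence is $\mathrm{kl}(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. It increases strictly as either argument moves away from the other. Anchor weights lie in $(0,1)$, and we write $\beta=1-\alpha$ and $\beta_g=1-\alpha_g$.

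Draw an input $X$ and a token $I\sim p(\cdot|X)$. The *likelihood ratio* of a model $s$ is $R=s(I|X)/p(I|X)$. If $s'$ has likelihood ratio $R'$, then

$$\mathbb ER=1,\qquad D(s)=-\mathbb E\log R,\qquad \mathrm{KL}(s\|s')=\mathbb E[R\log(R/R')].$$

Since $\log R\le R$, the variable $\log R$ is integrable whenever $D(s)<\infty$.

### B. Standing Assumptions

1. **Positivity:** As in [3], all models are strictly positive. This includes the models in our lower bounds.
2. **Initialization:** $D_0<\infty$.
3. **Training error:** $\mathrm{KL}(q_g\|s_{g+1})\le\varepsilon_g$ for given numbers $\varepsilon_g\in[0,\infty)$, which need not be small.

Realizability is the special case $\varepsilon_g=0$.

## III. Axiomatic Framework for Meta-Teacher Operators

### A. Illustrative Failure With Anchoring Alone

The contraction theorem of [3] is proved for the canonical mixture $q_g=\alpha p+\beta s_g$, but stated for all operators satisfying five axioms. Those axioms are insufficient.

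**Example III.1.** Let $p$ be non-uniform, and let $q_g$ mix $p$, with weight $\alpha$, and the uniform distribution, with weight $\beta$. This operator is normalized, positive, anchored and continuous, and $D(q_g)$ decreases in $\alpha$. It thus satisfies Axioms 1–5 of [3]. Yet exact training from $s_0=p$ gives $D_1>0=D_0$.

### B. Operator Axioms

We therefore also constrain the unanchored part of the meta-teacher.

**Axiom A** (Anchoring). There is a model $\tilde s_g$ with $q_g=\alpha_gp+\beta_g\tilde s_g$.

**Axiom B** (Non-Expansive Residual). This model satisfies $D(\tilde s_g)\le D(s_g)$.

**Definition III.2** (Run). A *run* is a sequence of students and meta-teachers satisfying the standing assumptions and Axioms A and B. It is *canonical* if $\tilde s_g=s_g$ for all $g$.

The axioms also permit, for example, passing $s_g$ through a Markov kernel that preserves $p$. All our lower bounds use canonical runs. Suprema over runs include the choice of vocabulary, input distribution and teacher.

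## IV. Contraction Analysis

### A. Scalar Quantities

For $D\ge0$, define

$$a(D)=\alpha+\beta e^{-D},\qquad \Phi_\alpha(D)=\mathrm{kl}\big(a(D)\,\|\,e^{-D}\big),\qquad \theta_\alpha(D)=\frac{\beta e^{-D}}{\alpha}\log\Big(1+\frac{\alpha e^{D}}{\beta}\Big).$$

Equivalently, $\Phi_\alpha(D)=\mathrm{kl}(\beta m\|m)$ with $m=1-e^{-D}$. Also put

$$\kappa_\alpha=\alpha+\beta\log\beta=\sum_{k\ge2}\frac{\alpha^k}{k(k-1)}\in\Big(\frac{\alpha^2}2,\ \alpha^2\Big).$$

For $u\in(0,1]$, let $L_\varepsilon(u)$ be the unique $v\in(0,u]$ with $\mathrm{kl}(u\|v)=\varepsilon$. It is continuous and strictly increasing in $u$.

**Lemma IV.1.** *We have $\Phi_\alpha'=\alpha(1-\theta_\alpha)$. The function $\theta_\alpha$ is positive and decreasing, with $\theta_\alpha(0)=1-\kappa_\alpha/\alpha<1-\alpha/2$. Hence $\Phi_\alpha$ is a convex increasing bijection of $[0,\infty)$, and $\kappa_\alpha=\Phi_\alpha'(0)\le\Phi_\alpha'<\alpha$.*

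*Proof.* With $y=e^{-D}$ and $a=\alpha+\beta y$, we have $\Phi_\alpha=a\log(a/y)+\beta(1-y)\log\beta$. Its derivative in $D$ is $\alpha-\beta y\log(a/(\beta y))=\alpha(1-\theta_\alpha)$. Moreover, $\theta_\alpha=w^{-1}\log(1+w)$ with $w=\alpha e^D/\beta$, and this decreases in $w$. The rest follows by evaluating at $D=0$. ∎

The next inequality is known; see [4, Theorem 3].

**Lemma IV.2.** *If $s$ has likelihood ratio $R$ and $D(s)\le D$, then $\mathbb E\log(c+bR)\ge\log(c+be^{-D})$ for all $c\ge0$ and $b>0$.*

*Proof.* Apply Jensen's inequality to the increasing convex function $z\mapsto\log(c+be^z)$ at $z=\log R$. ∎

### B. Contraction Principle

**Theorem IV.3** (Exact Contraction Law). *For $D,\varepsilon\ge0$, define*

$$F_\alpha(D,\varepsilon)=\begin{cases}-\log L_\varepsilon\big(\alpha+\beta e^{-D}\big),&\varepsilon\le\Phi_\alpha(D),\\[4pt] D+\dfrac{\varepsilon-\Phi_\alpha(D)}{\alpha},&\varepsilon\ge\Phi_\alpha(D).\end{cases}$$

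1. *If $D(s)\le D$ and $\mathrm{KL}(\alpha p+\beta s\,\|\,s')\le\varepsilon$, then $D(s')\le F_\alpha(D,\varepsilon)$.*
2. *For every $D>0$ and $\varepsilon\ge0$, the supremum of $D(s')$ under these constraints equals $F_\alpha(D,\varepsilon)$. One input and at most three tokens suffice.*
3. *The function $F_\alpha$ is nondecreasing in both arguments, and*

$$F_\alpha(D,\varepsilon)=\inf_{0<h\le\alpha}\frac1h\left[\varepsilon+\int_0^h\log\frac{1-t}{a(D)-t}\,dt\right].\tag{1}$$

*Proof.* Write $a=a(D)$ and $\ell(t)=\log\frac{1-t}{a-t}$.

*Step 1: the infimum bounds $D(s')$.* Let $R,R'$ be the likelihood ratios of $s,s'$, and put $U=\alpha+\beta R$. Fix $h\in(0,\alpha]$, so that $U>h$. Applying $\log z\le z-1$ to $z=(1-h)R'/(U-h)$ gives

$$(U-h)\log R'\le(U-h)\log\frac{U-h}{1-h}+(1-h)R'-(U-h).$$

We also have the identities

$$-h\log R'=U\log\frac U{R'}-U\log U+(U-h)\log R',$$

$$(U-h)\log(U-h)-U\log U=-h-\int_0^h\log(U-t)\,dt.$$

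Together these yield

$$-h\log R'\le U\log\frac U{R'}-h-\int_0^h\log(U-t)\,dt-(U-h)\log(1-h)+(1-h)R'-(U-h).$$

The right side is integrable, because $\log(\beta R)\le\log(U-t)\le U$. Take expectations, using $\mathbb EU=\mathbb ER'=1$ and $-h-(1-h)\log(1-h)=\int_0^h\log(1-t)\,dt$. This gives

$$hD(s')\le\varepsilon+\int_0^h\big[\log(1-t)-\mathbb E\log(\alpha-t+\beta R)\big]dt\le\varepsilon+\int_0^h\ell(t)\,dt,$$

where the last inequality is Lemma IV.2.

*Step 2: the infimum equals $F_\alpha$.* If $D=0$, then $\ell=0$ and both sides of (1) equal $\varepsilon/\alpha$. Let $D>0$, and put $v_h=e^{-\ell(h)}=(a-h)/(1-h)$. As $h$ goes from $0$ to $\alpha$, $v_h$ decreases from $a$ to $e^{-D}$. Direct integration gives

$$h\ell(h)-\int_0^h\ell(t)\,dt=a\log\frac a{a-h}+\log(1-h)=\mathrm{kl}(a\|v_h).$$

The objective in (1) therefore equals

$$-\log v_h+\frac{\varepsilon-\mathrm{kl}(a\|v_h)}h,\tag{2}$$

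and its derivative in $h$ is $(\mathrm{kl}(a\|v_h)-\varepsilon)/h^2$. Here $\mathrm{kl}(a\|v_h)$ increases from $0$ to $\Phi_\alpha(D)$.

If $0<\varepsilon\le\Phi_\alpha(D)$, the minimum occurs at $v_h=L_\varepsilon(a)$. If $\varepsilon\ge\Phi_\alpha(D)$, it occurs at $h=\alpha$. If $\varepsilon=0$, the infimum is the limit $-\log a$ as $h\to0$. This proves (1), and hence part 1. Monotonicity is immediate from (1).

*Step 3: sharpness for $\varepsilon\le\Phi_\alpha(D)$.* Let $y=e^{-D}$ and $0<\eta<1-y$. Take

$$p=(1-\eta,\eta),\qquad s=(y,1-y),\qquad s'=(y',1-y'),\qquad y'=L_\varepsilon(a-\alpha\eta).$$

Then $D(s)=\mathrm{kl}(1-\eta\|y)<\mathrm{kl}(1\|y)=D$, and the training error is $\varepsilon$. As $\eta\to0$, we have $D(s')\to-\log L_\varepsilon(a)$.

*Step 4: sharpness for $\varepsilon>\Phi_\alpha(D)$.* Keep $p$ and $s$ from Step 3, and put $M=(\varepsilon-\Phi_\alpha(D))/\alpha$. Add a rare third token:

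$$p_\delta=\big((1-\delta)p,\ \delta\big),\qquad s_\delta=\big((1-\delta^2)s,\ \delta^2\big),\qquad s'_\delta=\big((1-e^{-M/\delta})s,\ e^{-M/\delta}\big).$$

As $\delta\to0$,

$$\begin{aligned}
\mathrm{KL}(p_\delta\|s_\delta)&\to\mathrm{kl}(1-\eta\|y)<D,\\
\mathrm{KL}(\alpha p_\delta+\beta s_\delta\|s'_\delta)&\to\mathrm{kl}(a-\alpha\eta\|y)+\alpha M<\varepsilon,\\
\mathrm{KL}(p_\delta\|s'_\delta)&\to\mathrm{kl}(1-\eta\|y)+M.
\end{aligned}$$

Both constraints hold for small $\delta$. Letting $\delta\to0$ and then $\eta\to0$ gives the value $D+M$. ∎

At $\varepsilon=0$, the theorem reads $D(s')\le-\log(\alpha+\beta e^{-D})\le\beta D$. This recovers the bounds of [4] and [3].

**Corollary IV.4** (Optimal Affine Form). *Under the hypotheses of Theorem IV.3(1),*

$$D(s')\le\frac{\beta\log(1/\beta)}{\alpha}\,D+\frac\varepsilon\alpha.\tag{3}$$

*Any universally valid bound $c_1D+c_2\varepsilon$ has $c_2\ge1/\alpha$. When $c_2=1/\alpha$, the coefficient of $D$ in (3) is the smallest possible.*

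*Proof.* Taking $h=\alpha$ in (2) gives, for all $D$ and $\varepsilon$,

$$F_\alpha(D,\varepsilon)\le D+\frac{\varepsilon-\Phi_\alpha(D)}\alpha.\tag{4}$$

Now $\Phi_\alpha(D)\ge\kappa_\alpha D$ gives (3). For optimality, use the second branch of $F_\alpha$. Letting $\varepsilon\to\infty$ forces $c_2\ge1/\alpha$. If $c_2=1/\alpha$, then $c_1\ge1-\Phi_\alpha(D)/(\alpha D)$ for every $D>0$, and we let $D\to0$. ∎

### C. Several Generations

**Corollary IV.5** (Exact Descending Trajectories). *Fix $d_0>0$ and set $d_{g+1}=F_{\alpha_g}(d_g,\varepsilon_g)$. Every run with $D_0\le d_0$ satisfies $D_g\le d_g$ for all $g$. If $d_0\ge d_1\ge\dots\ge d_n$, then $d_n$ is the supremum of $D_n$ over these runs.*

*Proof.* The bound follows by induction, applying Theorem IV.3 to $s=\tilde s_g$.

The inequality $d_{g+1}\le d_g$ forces $\varepsilon_g\le\Phi_{\alpha_g}(d_g)$, so the first branch applies for $g<n$. Take $p=(1-\eta,\eta)$ and $s_g=(y_g,1-y_g)$, where

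$$y_0=e^{-d_0},\qquad y_{g+1}=L_{\varepsilon_g}\big(\alpha_g(1-\eta)+\beta_gy_g\big).$$

For small $\eta$, this is a canonical run with $D_0\le d_0$. By continuity, $y_n\to e^{-d_n}$ and $D_n\to d_n$ as $\eta\to0$. ∎

## V. Fixed-Point Analysis

### A. Attracting and Reachable Levels

Suppose $\Phi_\alpha(A)\ge\varepsilon$. Bounding $\Phi_\alpha$ in (4) from below by its tangent at $A$ gives

$$F_\alpha(D,\varepsilon)-A\le\theta_\alpha(A)\,(D-A)\qquad\text{for all }D\ge0.\tag{5}$$

So any excess over such a level decays. Conversely, lower levels can be reached even from a perfect initialization.

**Lemma V.1** (Reachability). *Let $A>0$. Suppose that for $g\ge g_0$ there are $h_g\in[\alpha_g,1)$ with $\Phi_{h_g}(A)\le\varepsilon_g$ and $\prod_{g\ge g_0}\beta_g/(1-h_g)=\infty$. Then there are two-token canonical runs with $s_0=p$ for which $\lim_gD_g$ is arbitrarily close to $A$.*

*Proof.* Let $\bar m=1-e^{-A}$ and $0<\eta<\bar m$. Take $p=(1-\eta,\eta)$ and $s_g=(1-m_g,m_g)$, with $m_g=\eta$ for $g\le g_0$ and

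$$m_{g+1}=\min\Big\{\bar m,\ \frac{\beta_gm_g}{1-h_g}\Big\}\qquad(g\ge g_0).$$

There is no training error before $g_0$. Afterwards $\eta\le m_g\le m_{g+1}$, so the second coordinate $\alpha_g\eta+\beta_gm_g$ of $q_g$ lies in $[(1-h_g)m_{g+1},\,m_{g+1}]$. Consequently,

$$\mathrm{KL}(q_g\|s_{g+1})\le\mathrm{kl}\big((1-h_g)m_{g+1}\,\|\,m_{g+1}\big)\le\Phi_{h_g}(A)\le\varepsilon_g.$$

Since the product diverges, eventually $m_g=\bar m$. Then $D_g=\mathrm{kl}(\eta\|\bar m)$, which tends to $A$ as $\eta\to0$. ∎

### B. Fixed-Point Characterization

**Theorem V.2** (Exact Error Floor). *Let $\alpha_g=\alpha$ and $\varepsilon_g=\varepsilon>0$. Let $D^*$ be the unique solution of*

$$\mathrm{kl}\big(\alpha+\beta e^{-D^*}\,\big\|\,e^{-D^*}\big)=\varepsilon,$$

*and put $\theta^*=\theta_\alpha(D^*)<1-\alpha/2$. Then $D^*$ is the unique fixed point of $F_\alpha(\cdot,\varepsilon)$, and the following hold.*

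1. *Every run satisfies $D_g\le D^*+(\theta^*)^g(D_0-D^*)$.*
2. *The supremum of $\limsup_gD_g$ over all runs is $D^*$. It is unchanged if we require two tokens and $s_0=p$.*
3. *For $d_0>D^*$, the numbers $d_g$ of Corollary IV.5 are the exact worst-case values, and $(d_{g+1}-D^*)/(d_g-D^*)\to\theta^*$.*
4. *We have $\varepsilon/\alpha<D^*\le\varepsilon/\kappa_\alpha<2\varepsilon/\alpha^2$, and $D^*/\varepsilon\to1/\kappa_\alpha$ as $\varepsilon\to0$.*

*Proof.* By the definition of $F_\alpha$, the difference $F_\alpha(D,\varepsilon)-D$ has the sign of $\varepsilon-\Phi_\alpha(D)$. This identifies the fixed point. Part 1 follows by iterating (5) with $A=D^*$, and part 4 follows from Lemma IV.1.

For part 2, let $0<A<D^*$. Then $\Phi_\alpha(A)<\varepsilon$, so $\Phi_h(A)\le\varepsilon$ for some $h\in(\alpha,1)$. Apply Lemma V.1 with $h_g=h$, and let $A\uparrow D^*$.

For part 3, the first branch of $F_\alpha(\cdot,\varepsilon)$ applies on $[D^*,\infty)$ and is strictly increasing there. Thus $d_g$ decreases strictly to $D^*$, and Corollary IV.5 gives exactness. This branch solves $\mathrm{kl}(a(D)\|e^{-F})=\varepsilon$. At $D=F=D^*$, the partial derivatives of the left side are $-\alpha\theta^*$ in $D$ and $\alpha$ in $F$. By the implicit function theorem, the branch has slope $\theta^*$ at $D^*$. ∎

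### C. Stability Under Vanishing Anchors

**Theorem V.3** (Critical Scaling). *Suppose that $\alpha_g\to0$, $\sum_g\alpha_g=\infty$ and $\varepsilon_g/\alpha_g^2\to c\in[0,\infty)$. Then*

$$\sup_{\text{runs}}\ \limsup_{g\to\infty}D_g=\log(1+2c).$$

*In particular, $D_g\to0$ for every run if and only if $c=0$.*

*Proof.* For fixed $A>0$, a second-order expansion of $\mathrm{kl}((1-h)m\|m)$ gives

$$\Phi_h(A)/h^2\to(e^A-1)/2\qquad(h\to0).\tag{6}$$

If $A>\log(1+2c)$, then eventually $\Phi_{\alpha_g}(A)\ge\varepsilon_g$. By (5) and Lemma IV.1, for all large $g$,

$$(D_{g+1}-A)_+\le(1-\alpha_g/2)\,(D_g-A)_+.$$

Every $D_g$ is finite by (3), so $\limsup_gD_g\le A$.

If $0<A<\log(1+2c)$, choose $\zeta>0$ with $(1+\zeta)^2(e^A-1)<2c$, and put $h_g=(1+\zeta)\alpha_g$. By (6), eventually $h_g<1$ and $\Phi_{h_g}(A)\le\varepsilon_g$. Also $\beta_g/(1-h_g)\ge1+\zeta\alpha_g$, so the product in Lemma V.1 diverges. That lemma gives the lower bound. ∎

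## VI. Bias-Variance Analysis

The runs of Lemma V.1 err in the same direction at every generation. We now determine how much is gained by excluding such bias.

### A. Unbiased Runs

**Definition VI.1.** An *unbiased run* is a sequence of random positive models, jointly measurable in the input and the randomness, and adapted to a filtration $(\mathcal F_g)$. We require that $s_0$ be deterministic with $D_0<\infty$, that $q_g=\alpha_gp+\beta_gs_g$, and that

$$\mathbb E[s_{g+1}(i|x)\mid\mathcal F_g]=q_g(i|x),\qquad\mathbb E\,\mathrm{KL}(q_g\|s_{g+1})\le\varepsilon_g.$$

Draw $(X,I)$ independently of the training. Let $R_g$ be the likelihood ratio of $s_g$, and put $U_g=\alpha_g+\beta_gR_g$. Applying (3) pathwise shows that $\mathbb ED_g<\infty$, so $\log R_g$ is integrable. Define

$$W_g=\exp\mathbb E[\log R_{g+1}\mid\mathcal F_g,X,I].$$

Call a function $f$ *admissible* if $z\mapsto f(e^z)$ is concave and Lipschitz. Conditional Jensen and the tower property give, for admissible $f$,

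$$W_g\le U_g,\qquad\mathbb E\Big[U_g\log\frac{U_g}{W_g}\Big]\le\varepsilon_g,\qquad\mathbb Ef(R_{g+1})\le\mathbb Ef(W_g).\tag{7}$$

Only the first of these relations uses unbiasedness.

### B. A Bound at Every Generation

**Theorem VI.2.** *Fix $n\ge1$, and put $B_g=\prod_{k=g}^{n-1}\beta_k$, with $B_n=1$. Every unbiased run satisfies*

$$\mathbb ED_n\le-\log\big(1-B_0+B_0e^{-D_0}\big)+\sum_{g=0}^{n-1}\frac{B_{g+1}}{1-B_g}\,\varepsilon_g.$$

*For constant $\alpha$ and $\varepsilon$, it follows that*

$$\mathbb ED_n\le\beta^nD_0+\frac\varepsilon\alpha\Big(1+\log\frac1\alpha\Big).\tag{8}$$

*Proof.* For $b\in(0,1]$, the function $f_b(r)=-\log(1-b+br)$ is admissible. Use its tangent in the variable $\log r$, together with $W_g\le U_g$ and $U_g\ge\alpha_g$:

$$f_b(W_g)\le f_b(U_g)+\frac{bU_g}{1-b+bU_g}\log\frac{U_g}{W_g}\le f_b(U_g)+\frac b{1-b\beta_g}\,U_g\log\frac{U_g}{W_g}.$$

Since $f_b(U_g)=f_{b\beta_g}(R_g)$, taking $b=B_{g+1}$ and using (7) gives

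$$\mathbb Ef_{B_{g+1}}(R_{g+1})\le\mathbb Ef_{B_g}(R_g)+\frac{B_{g+1}}{1-B_g}\,\varepsilon_g.$$

Sum over $g<n$. We have $\mathbb Ef_1(R_n)=\mathbb ED_n$, and Lemma IV.2 bounds $\mathbb Ef_{B_0}(R_0)$. This proves the first claim.

For (8), the first term is at most $B_0D_0$ by concavity of the logarithm. With $c_j=1-\beta^j$,

$$\sum_{j\ge0}\frac{\beta^j}{1-\beta^{j+1}}=\frac1\alpha\sum_{j\ge0}\frac{c_{j+1}-c_j}{c_{j+1}}\le\frac1\alpha\Big(1+\int_\alpha^1\frac{dt}t\Big).\qquad∎$$

### C. The Exact Unbiased Floor

For $z\ge0$, put $\psi(z)=a(z)\log\big(a(z)e^z\big)$. This function is continuous and nonnegative, $\psi(0)=0$, and

$$\psi(z)-\alpha z\to\alpha\log\alpha<0\qquad(z\to\infty).\tag{9}$$

Define the concave envelope

$$\Gamma_\alpha(\varepsilon)=\sup\{\mathbb EZ:\ Z\ge0\text{ takes finitely many values},\ \mathbb E\psi(Z)\le\varepsilon\}.$$

It is finite by (9), and concave because laws of $Z$ can be mixed.

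**Theorem VI.3.** *For constant $\alpha$ and $\varepsilon>0$,*

$$\sup_{\text{unbiased runs}}\ \limsup_{n\to\infty}\frac1n\sum_{g=1}^n\mathbb ED_g=\Gamma_\alpha(\varepsilon).$$

*Moreover, for every $\tau>0$, some unbiased run surely has training error at most $\varepsilon$ and $D_g\ge\Gamma_\alpha(\varepsilon)-\tau$ at every generation.*

*Proof. Upper bound.* Let $\lambda$ be a supergradient of $\Gamma_\alpha$ at $\varepsilon$, and put $M=\Gamma_\alpha(\varepsilon)-\lambda\varepsilon$. Since $z\le\Gamma_\alpha(\psi(z))$,

$$z-\lambda\psi(z)\le M\qquad(z\ge0).\tag{10}$$

Taking $z=0$ gives $M\ge0$, and letting $z\to\infty$ gives $\lambda\ge1/\alpha$. Define

$$H(r)=\min\{\lambda(\alpha+\beta r),\,1/\alpha\},\qquad f(r)=-\int_1^r\frac{H(t)-1}{t}\,dt.$$

The function $H$ is nondecreasing, takes values in $[1,1/\alpha]$, and has $H(1)=1/\alpha$. Hence both $f$ and $f-\log$ are admissible. We claim that for $r>0$, $u=\alpha+\beta r$ and $0<w\le u$,

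$$N(w):=f(w)-\log w-\lambda u\log\frac uw\le f(r)+M.\tag{11}$$

Note that $wN'(w)=\lambda u-H(w)$. There are two cases.

- If $\lambda u<1/\alpha$, then $r<1$ and $\lambda u=H(r)$. So $N$ is maximized at $w=r$. With $z=-\log r$, we get $N(r)-f(r)=z-\lambda\psi(z)\le M$ by (10).
- If $\lambda u\ge1/\alpha$, then $N$ is nondecreasing, so $N(w)\le N(u)$. On the interval between $r$ and $1$, which contains $u$, we have $H=1/\alpha$ and $f=-(\beta/\alpha)\log$. Thus $N(u)-f(r)=(\beta\log r-\log u)/\alpha\le0\le M$, by concavity of the logarithm.

This proves (11). Apply it to $(r,u,w)=(R_g,U_g,W_g)$ and use (7):

$$\mathbb ED_{g+1}+\mathbb Ef(R_{g+1})-\mathbb Ef(R_g)\le\lambda\varepsilon+M=\Gamma_\alpha(\varepsilon).$$

Since $f(r)\ge-(\beta/\alpha)r$, we have $\mathbb Ef(R_n)\ge-\beta/\alpha$. Summing over $g<n$ and dividing by $n$ proves the upper bound.

*Lower bound.* Fix $z\ge0$ and put $y=e^{-z}$. Let $p$ be uniform on $V$ tokens, and let $J_1,J_2,\dots$ be independent uniform tokens. With $\delta_i$ the point mass at token $i$, set

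$$\pi_0=\delta_1,\qquad\pi_{g+1}=\beta\pi_g+\alpha\delta_{J_{g+1}},\qquad s_g=yp+(1-y)\pi_g.$$

Then $q_g=a(z)p+\beta(1-y)\pi_g$, which is the conditional mean of $s_{g+1}$. Also $s_{g+1}\ge yp+\beta(1-y)\pi_g$ coordinatewise. The log-sum inequality, applied at each token, gives

$$\mathrm{KL}(q_g\|s_{g+1})\le a(z)\log\frac{a(z)}y=\psi(z).$$

For every $k\ge1$ and every $g$, the measure $\pi_g$ has mass at most $\beta^k$ outside some set of at most $k$ tokens. Using $\log(1+t)\le t$ outside that set,

$$D_g=z-\frac1V\sum_i\log\big(1+(e^z-1)V\pi_g(i)\big)\ge z-\frac kV\log(1+e^zV)-e^z\beta^k.$$

Choosing $k$ large and then $V$ large makes this arbitrarily close to $z$, uniformly in $g$.

Finally, take a nearly optimal $Z$ in the definition of $\Gamma_\alpha(\varepsilon)$. Use its law as the input distribution, and run the construction with parameter $z$ on input $z$. ∎

**Corollary VI.4** (The Logarithm Is Necessary). *We have $\Gamma_\alpha(\varepsilon)>\varepsilon/\alpha$ for all $\varepsilon>0$. If $0<\varepsilon\le\alpha/2$ and $\Lambda=\log(1/\alpha)$, then*

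$$\frac\varepsilon\alpha\cdot\frac{\Lambda-\log\Lambda}{1+1/\Lambda}\le\Gamma_\alpha(\varepsilon)\le\frac\varepsilon\alpha(1+\Lambda).$$

*In this range, the error term in (8) is therefore optimal up to a factor $1+o(1)$ as $\alpha\to0$.*

*Proof.* The upper bound follows from (8) and Theorem VI.3. If $\psi(z)\ge\varepsilon$, a variable $Z$ taking the values $0$ and $z$ shows that $\Gamma_\alpha(\varepsilon)\ge\varepsilon z/\psi(z)$. By (9), this exceeds $\varepsilon/\alpha$ for large $z$.

Now take $z=\Lambda-\log\Lambda$, so that $y=e^{-z}=\alpha\Lambda\le1/e$. With $a=a(z)$,

$$\frac\alpha2\le a-y\le\psi(z)\le\frac{a(a-y)}y\le\alpha\Big(1+\frac1\Lambda\Big).$$

This gives the stated lower bound. ∎

## VII. Comparison to Prior Frameworks

### A. Framework Positioning

**Table I. Guarantees for $D_g$ under canonical anchoring**

| Result | Training error | Guarantee | Status |
|---|---|---|---|
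| Main theorem of [3] | None | $D_{g+1}\le\beta D_g$ | Valid |
| [4, Theorem 3] | None | $D_{g+1}\le-\log(\alpha+\beta e^{-D_g})$ | Valid |
| Remark in [3] | Arbitrary | Floor $\varepsilon/\alpha$ | False |
| **Theorem IV.3** | Arbitrary | $D_{g+1}\le F_\alpha(D_g,\varepsilon)$ | Exact |
| **Theorem V.2** | Arbitrary | Floor $\Phi_\alpha^{-1}(\varepsilon)$ | Exact |
| **Theorem V.3** | $\varepsilon_g/\alpha_g^2\to c$ | Floor $\log(1+2c)$ | Exact |
| **Theorem VI.3** | Unbiased | Time-averaged floor $\Gamma_\alpha(\varepsilon)$ | Exact |

### B. Key Distinctions

*From divergence inequalities.* The closest inequality is that of [4], which is our Lemma IV.2. Integrating divergences along a mixture path is also an established technique [4]–[6]. Step 1 of Theorem IV.3 combines these ideas with Gibbs' inequality to control a third distribution, the imperfect student. For $s'=s$, (3) reduces to $\mathrm{KL}(\alpha p+\beta s\|s)\ge\kappa_\alpha\mathrm{KL}(p\|s)$. This is a linear comparison of two $f$-divergences of the kind studied in [7], and we claim no priority for it.

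*From metric arguments.* For canonical runs, Pinsker's inequality and the triangle inequality give a limiting total variation distance of at most $\sqrt{\varepsilon/2}/\alpha$. This suggests the scale $\varepsilon/\alpha^2$. It does not bound $D_g$, which can be arbitrarily large at any positive total variation distance.

### C. Relation to Recent Work on Recursive Training

The same recursion describes retraining on a mixture of real and synthetic data. Bertrand et al. [8] prove local stability when the real-data fraction is large enough. Hardt [9] treats time-varying fractions under exact population training, including fractions that shrink with divergent sum. Theorem V.3 determines how much training error such schedules tolerate. Statistical analyses of contaminated retraining appear in [10] and [11].

Khelifa, Turner and Venkataramanan [12] give two-sided $\chi^2$ estimates for diffusion models. These hold up to constants and a bias term, for small score errors and under moment conditions. Marchi et al. [13] analyze a continuous-time model with temperature. Their bounds require a large real-data fraction and depend on the dimension and the smallest teacher probability. Both papers use error measures different from ours, so our theorems do not contain theirs. We know of no earlier determination of the worst-case KL law or of the floors in Table I.

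## VIII. Practical Convergence Criteria

The results give three design rules that require no knowledge of the teacher.

1. **Training tolerance.** A constant error budget $\varepsilon$ guarantees $\limsup_gD_g\le\Delta$ if and only if $\varepsilon\le\Phi_\alpha(\Delta)$. The simpler condition $\varepsilon\le\alpha^2\Delta/2$ suffices.
2. **Stopping.** For $0<\tau<D_0$, every $g\ge(2/\alpha)\log(D_0/\tau)$ satisfies $D_g\le D^*+\tau$.
3. **Annealing.** Suppose $\alpha_g\asymp g^{-\gamma}$ with $0<\gamma\le1$, and $\varepsilon_g\asymp g^{-\rho}$. Then $D_g\to0$ for every run if and only if $\rho>2\gamma$. This follows from Theorem V.3, since enlarging the error budget only adds runs.

## IX. Conclusion

Anchored recursive distillation remains stable without realizability, and its worst case is governed by an explicit scalar map. For small anchor weights and errors, systematic training error can be amplified by about $2/\alpha^2$, and unbiased error by about $\log(1/\alpha)/\alpha$. Both factors are sharp.

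### Future Directions

- When $d_g$ increases, Corollary IV.5 gives only an upper bound at finite horizons, although its limit is exact for constant parameters.
- For unbiased runs, the worst-case value of $\limsup_g\mathbb ED_g$ lies between $\Gamma_\alpha(\varepsilon)$ and $(\varepsilon/\alpha)(1+\log(1/\alpha))$. We have not determined it exactly.
- Our extremal teachers have rare tokens or large vocabularies. A fixed teacher may admit a smaller floor.
- Temperature-scaled operators that violate Axiom B are not covered.

## Appendix A: Toy Illustration (3-Token Vocabulary)

Take the data from the appendix of [3]: $p=(0.6,0.3,0.1)$, $s_0=(0.2,0.5,0.3)$ and $\alpha=0.3$. Then $q_0=(0.32,0.44,0.24)$ and, in nats,

$$D_0\approx0.396,\qquad\mathrm{KL}(q_0\|s_0)\approx0.0406.$$

A student that never changes therefore meets the budget $\varepsilon=0.05$ at every generation. Its divergence stays at about $0.396$, more than twice $\varepsilon/\alpha\approx0.167$. For these values of $\alpha$ and $\varepsilon$, Theorem V.2 gives the exact worst-case floor $D^*\approx0.74$.
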